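# Entanglement dynamics of Haar-Ising Hamiltonians at large local dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** At large local dimension $q$, the energy correlators of the Haar-Ising random matrix model are return amplitudes of one particle hopping on an infinite graph. We ask whether the position of this particle has a physical meaning, and find that it measures entanglement. Each position labels a quantum circuit. After a quench from a product state, and as $q\to\infty$ at fixed size and time, the von Neumann entropy in units of $\ln q$ converges to the expected minimal cut of that circuit. We then study the limiting entropy. For two terms it is a sum of Bessel functions. In every connected geometry with at least two terms, its time average tends to the maximal value. In an open chain, the time average grows at least as $T^{1/10}$ until it is of the order of the subsystem size, with constants independent of the length. Across a chain of fixed length joining two infinite reservoirs, the time average grows linearly.

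## I. Introduction

An isolated quantum system approaches equilibrium by entangling its parts. Much of what is known analytically about this process in generic systems comes from random circuits, where at large local dimension the entropy is the length of a minimal cut through the circuit [1]. The same geometry governs random tensor networks [2], including networks in which one tensor is repeated [3]. Related calculations exist for Floquet circuits [4] and for Hamiltonians with white-noise couplings [5]. None of these models conserves energy.

Static Hamiltonians are harder, because $e^{-iHt}$ does not single out a circuit. Entanglement has been calculated when $H$ is a single random matrix, without locality [6,7]. For generic local Hamiltonians, linear growth is seen numerically [8], and a late-time volume law was obtained recently [9]. We are not aware of an exact formula for the von Neumann entropy at all times in a static, geometrically local random matrix chain, or of a proof that this entropy grows as a power of time.

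The Haar-Ising (HI) model of Pollock, Kroth, Pagliaroli, Iadecola and Riddell [10] is a natural place to look for both. Its large $q$ energy dynamics maps to one particle hopping on a line or a Bethe lattice [10], and in general on the Cayley graph of a Coxeter group [11]. In those works the particle is a counting device, and every observable is an amplitude for it to return to the origin. Here we ask what the probability of finding it elsewhere says about the spins.

### A. The model and the hopping picture

Take finitely many sites of even dimension $q$, and $z$ bonds, each acting on at least two sites. The Hamiltonian is

$$H=\sum_s h_s,\qquad h_s=U_s\Lambda U_s^\dagger\otimes I ,$$

where $\Lambda$ is diagonal with $\Lambda^2=1$ and $\operatorname{Tr}\Lambda=0$, and the $U_s$ are independent Haar unitaries on the sites of bond $s$. This covers all the geometries of Ref. [10].

We write $r\sim s$ when two distinct bonds share a site, and $d$ for the largest number of neighbors of a bond. A geometry is *connected* if $z\ge2$, the graph defined by $\sim$ is connected, and every site belongs to a bond.

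Let $W$ be the right-angled Coxeter group generated by the bonds, with $s^2=e$, and $rs=sr$ for disjoint bonds. The length of a reduced word for $w$ is $|w|$. The hopping Hamiltonian on $\ell^2(W)$ and the wave packet are

$$\Delta|w\rangle=\sum_s|sw\rangle,\qquad \psi_t(w)=\langle w|e^{-it\Delta}|e\rangle,\qquad P_t(w)=|\psi_t(w)|^2 .$$

The $h_s$ obey the relations of $W$ at every $q$. Expanding the exponential therefore gives the exact identity

$$e^{-iHt}=\sum_{w\in W}\psi_t(w)\,h_w,\qquad \sum_w|\psi_t(w)|\le e^{z|t|},\tag{1}$$

where $h_w$ is the product of bond operators along a word for $w$.

### B. Entanglement dynamics

Divide the sites into two parts $A$ and $B$. Let $|0\rangle$ be any pure product state that does not depend on the $U_s$. The reduced density matrix $\rho_A$ of $e^{-iHt}|0\rangle$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and entropy $S_A(t)=-\sum_i\lambda_i\ln\lambda_i$.

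We read a word $s_k\cdots s_1$ as a circuit in which $s_1$ acts first. Color each gate $A$ or $B$. For each site, list the colors of the gates acting on it in time order, followed by the part to which the site belongs. Consecutive entries of a list are joined by a *wire*. The *minimal cut* $m$ is the least number of wires with differently colored ends, over all colorings.

Reduced words for the same element differ by exchanges of disjoint gates, which do not alter the lists. Hence $m(w)$ is well defined. Our main quantity is

$$\mathcal E(t)=\sum_{w}P_t(w)\,m(w).\tag{2}$$

A bar denotes the time average $\overline f(T)=T^{-1}\int_0^\infty e^{-t/T}f(t)\,dt$. We write $\overline P_T$ for the averaged distribution and $\langle\cdot\rangle_T$ for its expectation values.

### C. Summary and organization of results

In Sec. II we show that the distribution of the particle determines the entanglement spectrum.

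**Theorem 1.** *Fix the geometry, $A$ and $t$. As $q\to\infty$, the following limits hold in probability.*

*(a) For every non-integer $x>0$, $\ \sum_{i\le q^x}\lambda_i\to P_t(m<x)$.*

*(b) $S_A(t)/\ln q\to\mathcal E(t)$.*

*(c) For $\alpha>1$, $\ \operatorname{Tr}\rho_A^\alpha\to\operatorname{Tr}(M_tM_t^\dagger)^\alpha$. Here $M_t(u,u')=\psi_t(uu')$, where $u$ and $u'$ run over the subgroups generated by the bonds inside $A$ and inside $B$.*

The state is thus a superposition of circuit geometries, and its entropy is their average, as for superpositions of geometries in holography [12]. By (c), the Rényi entropies with $\alpha>1$ stay finite as $q\to\infty$ whenever $M_t\ne0$. This holds outside a discrete set of times, since $\psi_t(e)$ is entire and nonzero at $t=0$. In random circuits, by contrast, all Rényi entropies agree at leading order in $\ln q$ [1].

In Sec. III we evaluate these formulas for two terms. In general no formula for $\psi_t$ is available, and interference could hold the particle on words with a small cut. Sections IV and V exclude this.

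**Theorem 2.** *(a) In a connected geometry there is a constant $c$, depending on the geometry, such that*

$$0\le\min(|A|,|B|)-\overline{\mathcal E}(T)\le c\,T^{-1/4}.$$

*(b) Cut an open nearest-neighbor chain at one bond, and let $L_0=\min(|A|,|B|)$. Then $\mathcal E(t)\le2t$ for $t\ge0$, and for every integer $2\le n\le L_0$,*

$$\overline{\mathcal E}(T)\ge n\big(1-57\,n^{5/2}T^{-1/4}\big).$$

*In particular, $\overline{\mathcal E}(T)\ge\frac12\min(L_0,\,T^{1/10}/7)-1$.*

The leading term of Page's entropy [13] is therefore approached on average, and in a chain this takes a time at most polynomial in $L_0$.

To study growth without saturation, we replace each end site of an open chain by a *reservoir* of $a$ sites, all acted on by the end bond.

**Theorem 3.** *Consider such a chain with a fixed number $z\ge2$ of bonds, cut at one bond so that the reservoirs lie on opposite sides. The limit $\mathcal E_\infty(t)=\lim_{a\to\infty}\mathcal E(t)$ exists, and*

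$$\mathcal E_\infty(t)\le2t\quad(t\ge0),\qquad \liminf_{T\to\infty}\frac{\overline{\mathcal E}_\infty(T)}{T}>0 .$$

We conclude in Sec. VI. The appendices prove two estimates on the hopping problem. Neither assumes anything about the spectral type of $\Delta$.

## II. Entanglement from the hopping picture

We regard a vector $\Phi$ as a matrix between $A$ and $B$, and write $\|\Phi\|_{\rm op}$ for its largest singular value.

### A. Properties of the cut

We use four elementary facts.

1. Deleting gates from a word cannot increase $m$, since deleting an entry of a list cannot add color changes.
2. With arbitrary operators as gates, a word applied to a product state gives Schmidt rank at most $q^m$. Indeed, the state factorizes once the indices on the cut wires are fixed.
3. Giving all gates the same color shows that $m\le\min(|A|,|B|)$.
4. Appending a gate $s$ increases $m$ by at most $2\min(|s\cap A|,|s\cap B|)$. To see this, give it the color of the majority of its sites.

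### B. Circuits of independent gates

A *Gaussian circuit* is a vector $\Phi=X_k\cdots X_1|0\rangle$ with $k\ge1$, where the $X_j$ are independent GUE matrices on bonds $s_j$, normalized by $\mathbb E X_j^2=1$. Let $m$ be the cut of $s_k\cdots s_1$. We claim that for every $\delta>0$,

$$\Pr\big(\|\Phi\|_{\rm op}>q^{-m/2+\delta}\big)\to0,\qquad \mathbb E|\langle0|\Phi\rangle|^2\le q^{-2}.\tag{3}$$

The first statement is the usual replica calculation [2,3]. Write $X_j=(Z_j+Z_j^\dagger)/\sqrt2$, where $Z_j$ has independent complex Gaussian entries of variance $1/D_j$ and $D_j$ is the dimension of the bond. Since $Z_j^\dagger$ has the same law as $Z_j$, the triangle inequality reduces the claim to $\Phi=Z_k\cdots Z_1|0\rangle$.

In $\mathbb E\operatorname{Tr}(\Phi\Phi^\dagger)^n$, Wick's theorem assigns a permutation of the $n$ replicas to each gate. Sites in $A$ carry a full cycle, and sites in $B$ carry the identity. A wire joining $\mu$ and $\mu'$ contributes $q^{n-|\mu^{-1}\mu'|}$, where $|\mu|$ is the least number of transpositions needed to write $\mu$. Each gate has one outgoing wire per site, so the factors $q^n$ cancel the variances:

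$$\mathbb E\operatorname{Tr}(\Phi\Phi^\dagger)^n=\sum_{\mu_1,\dots,\mu_k}q^{-\sum_{\rm wires}|\mu^{-1}\mu'|}.$$

For each $l=1,\dots,n-1$, color a gate $A$ when $|\mu|\ge l$. A given wire is cut in $\big||\mu|-|\mu'|\big|\le|\mu^{-1}\mu'|$ of these colorings, and each coloring cuts at least $m$ wires. The sum is therefore at most $(n!)^kq^{-(n-1)m}$. Markov's inequality with large $n$ proves the first statement.

For the second, average over $X_k$ first. On its bond, $X_k|0\rangle$ has covariance $I/D_k$, and the remaining vector has mean square norm one.

### C. A single reduced word

The gates of $h_w$ are not Gaussian, and they are not independent, because the same Hermitian matrix recurs. We show that Eq. (3) survives up to an error of small norm.

**Lemma 1.** *For $w\ne e$ and $\delta>0$, the distance from $h_w|0\rangle$ to the set $\{\Phi:\|\Phi\|_{\rm op}\le q^{-m(w)/2+\delta}\}$ tends to zero in probability. So does $\langle0|h_w|0\rangle$.*

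*Proof.* Fix a reduced word $s_k\cdots s_1$ for $w$, and $\epsilon>0$. We use the standard device of splitting a Gaussian into independent copies. Set

$$X_s=n^{-1/2}\sum_{i=1}^nX_{s,i},$$

with independent GUE matrices $X_{s,i}$ on bond $s$. We realize $h_s$ as $+1$ on the upper half of the eigenvectors of $X_s$ and $-1$ on the lower half.

Every random matrix $Y$ below has a law invariant under conjugation by products of single-site unitaries. Thus $\mathbb E\,Y^\dagger Y$ is a scalar, and

$$\mathbb E\|Y|0\rangle\|^2=\mathbb E\operatorname{tr}Y^\dagger Y,\tag{4}$$

where $\operatorname{tr}$ is the normalized trace.

Choose an odd polynomial $p$, with $|p|\le1$ on $[-3,3]$, that is within $\epsilon/k$ of the sign function in $L^2$ of the semicircle law. Put $p_w=p(X_{s_k})\cdots p(X_{s_1})$. The event $\Omega$ that all $\|X_s\|\le3$ has probability tending to one. Replacing one factor at a time and using Wigner's law gives

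$$\limsup_{q\to\infty}\mathbb E\big[1_\Omega\operatorname{tr}|h_w-p_w|^2\big]\le\epsilon^2 .\tag{5}$$

We next use Theorem 4 of Ref. [14]. It states that independent, unitarily invariant families of matrices on prescribed tensor factors, each with a limiting distribution, converge in expected traces to an $\varepsilon$-free system. In this system, families on disjoint factors are classically independent and overlapping families are free.

The limit is realized on the graph product Hilbert space [15]. There, a product of centered elements along a reduced word corresponds to the tensor product of their vectors. Within one bond, the limits $x_1,\dots,x_n$ of the $X_{s,i}$ are free semicirculars on a full Fock space with orthonormal generators $e_1,\dots,e_n$ [16]. The monic Chebyshev polynomial of degree $j$ in $n^{-1/2}\sum_ix_i$ corresponds to $(n^{-1/2}\sum_ie_i)^{\otimes j}$. For distinct indices, $x_{i_1}\cdots x_{i_j}$ corresponds to $e_{i_1}\otimes\cdots\otimes e_{i_j}$.

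Expand each factor of $p_w$ in these Chebyshev polynomials. Only positive degrees occur, because $p$ is odd. A term of total degree $J$ is an equal superposition of $n^J$ orthonormal vectors, and a fraction at most $J^2/n$ of them have a repeated index. Discard these, and let $Y$ be the remaining linear combination of monomials in the $X_{s,i}$. For a sufficiently large $n$, independent of $q$,

$$\lim_{q\to\infty}\mathbb E\operatorname{tr}|p_w-Y|^2\le\epsilon^2 .\tag{6}$$

Each monomial of $Y$, applied to $|0\rangle$, is a Gaussian circuit whose word contains $s_k\cdots s_1$ as a subsequence. By fact 1 its cut is at least $m(w)$. The number of monomials and their coefficients do not depend on $q$. So Eq. (3), with $\delta/2$ in place of $\delta$, shows that $Y|0\rangle$ has both properties in the lemma. Equations (4)–(6) transfer them to $h_w|0\rangle$ as $\epsilon\to0$. ∎

Applied to $w'^{-1}w$, the lemma also shows that the vectors $h_w|0\rangle$ are asymptotically orthonormal.

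### D. The sum over words

We now prove Theorem 1. By Eq. (1), we may truncate the sum over $w$ to a finite set, with an arbitrarily small error in norm that is uniform in $q$.

For (a), let $\|\Phi\|_{(x)}$ be the maximum of $\|\Pi\Phi\|$ over projections $\Pi$ on $A$ of rank at most $q^x$. This is a norm, and its square on the evolved state is $\sum_{i\le q^x}\lambda_i$. It satisfies

$$\|\Phi\|_{(x)}\le\min\big(\|\Phi\|,\ q^{x/2}\|\Phi\|_{\rm op}\big).$$

By Lemma 1, each term with $m(w)>x$ tends to zero in this norm. By fact 2, the terms with $m(w)<x$ add up to a vector of rank $O(q^{\lfloor x\rfloor})$. For large $q$ this rank is below $q^x$, so the norm of that vector is its ordinary norm. Asymptotic orthonormality now gives (a).

For (b), the bound $\lambda_i\le1/i$ and Gibbs' inequality against the distribution proportional to $1/i$ give

$$0\le S_A-\sum_i\lambda_i\ln i\le\ln\big(1+|A|\ln q\big).$$

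By (a) and bounded convergence,

$$\sum_i\lambda_i\frac{\ln i}{\ln q}=\int_0^{|A|}\Big(1-\sum_{i\le q^x}\lambda_i\Big)dx\ \to\ \int_0^{|A|}P_t(m>x)\,dx=\mathcal E(t).$$

For (c), note that $\operatorname{Tr}\rho_A^\alpha$ is the $2\alpha$-th power of the Schatten $2\alpha$-norm of the state. That norm is at most $\|\Phi\|_{\rm op}^{1-1/\alpha}\|\Phi\|^{1/\alpha}\le\|\Phi\|$, so Lemma 1 removes every term with $m\ge1$. A word has $m=0$ exactly when none of its gates meets both $A$ and $B$. What remains is

$$\sum_{u,u'}\psi_t(uu')\;h_u|0_A\rangle\otimes h_{u'}|0_B\rangle .$$

The vectors on each side are asymptotically orthonormal, so the Schatten norm converges to that of $M_t$. ∎

## III. Two-term chain

For $H=h_0+h_1$ on three sites, the Cayley graph is a line [10]. There are two words of each positive length, and $P_t(w)=J_{|w|}(2t)^2$ in terms of Bessel functions.

Let $A$ be the left site. The cut is zero for the empty word and for the single gate $h_1$, and is one for all other words. Theorem 1 gives

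$$\mathcal E(t)=1-J_0(2t)^2-J_1(2t)^2,\qquad \operatorname{Tr}\rho_A^\alpha\to\big[1-\mathcal E(t)\big]^\alpha .\tag{7}$$

At late times $1-\mathcal E(t)\simeq1/(\pi t)$. The von Neumann entropy is close to its maximum after a time of order one, while the Rényi entropies grow only as $\frac{\alpha}{\alpha-1}\ln(\pi t)$. Diffusion of a conserved density is known to slow the Rényi entropies [17]. Here they are slow already on three sites.

Now replace the outer sites by reservoirs, and let $A$ be the left one. For $a>|w|$, the optimal coloring puts every $h_0$ in $A$ and every $h_1$ in $B$. The cut is then $|w|$ if the last gate is $h_0$, and $|w|-1$ if it is $h_1$. Up to one unit, the cut is the distance of the particle from the origin. Hence

$$\mathcal E_\infty(t)=\sum_{n\ge1}(2n-1)J_n(2t)^2\simeq\frac{4t}{\pi}\qquad(t\to\infty).\tag{8}$$

The asymptotic form follows from the Bessel recurrences, which give

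$$\frac{d}{dy}\sum_{n\ge1}nJ_n(y)^2=\frac y2\big[J_0(y)^2+J_1(y)^2\big]\to\frac1\pi .$$

## IV. Arbitrary connected geometry

With more terms, a long word can have a small cut, for example by avoiding one bond. We therefore need to show that the particle picks up letters in any prescribed order.

### A. Walls

Fix a bond $r$, and let $C_r$ be the subgroup generated by the bonds disjoint from $r$. The group splits into two halves,

$$W^-=\{w:|wr|>|w|\},\qquad W^+=W^-r .$$

We use the following standard facts [18]. Right multiplication by $C_r$ preserves each half, and $C_r\subset W^-$. The edges joining the halves are exactly $\{c,rc\}$ with $c\in C_r$. A shortest path uses at most one of these edges.

An *$r$-wall* is a coset $C_ru$ with $|ru|>|u|$. This condition says that $u^{-1}\in W^-$, so it does not depend on the representative. We say that $w$ lies *beyond* the wall if $w\in W^+u$. Equivalently, some step of a reduced word for $w$ applies $r$ to an element of $C_ru$, and we say that this step *crosses* the wall. For a union $F$ of $r$-walls, let $n_F(w)$ be the number of its walls that $w$ lies beyond.

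The next lemma says that if a family of walls is crossed rarely, the particle spends almost equal time on the two ends of their edges.

**Lemma 2.** *Let $F$ be a union of $r$-walls, and let $\theta:F\to[0,1]$ be constant on each wall. If $n\ge\max(1,\langle n_F\rangle_T)$, then*

$$\Big|\sum_{u\in F}\theta(u)\big[\overline P_T(u)-\overline P_T(ru)\big]\Big|\le(d+3)\Big(\frac nT\Big)^{1/3}.$$

The proof is in Appendix A. It rests on $h_r^2=1$, which makes the two halves mirror images. The constant does not depend on the number of bonds.

### B. Progress along a path

A *path* is an infinite sequence of bonds $r_1\sim r_2\sim\cdots$. Let $\kappa(w)$ be the largest $k$ such that $r_1,\dots,r_k$ occur in this time order as a subsequence of a reduced word for $w$. Consecutive bonds of the path do not commute, so $\kappa$ does not depend on the reduced word. When $|sw|>|w|$,

$$\kappa(sw)=\kappa(w)+1\ \text{ if }s=r_{\kappa(w)+1},\qquad \kappa(sw)=\kappa(w)\ \text{ otherwise}.\tag{9}$$

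Let $Q_k=\{w:\kappa(w)=k\}$ and $r=r_{k+1}$. A generator of $C_r$ differs from both $r_k$ and $r_{k+1}$, so by Eq. (9) it preserves $Q_k$. Moreover, $|rw|>|w|$ on $Q_k$. Otherwise $r\ne r_k$ would give $\kappa(rw)=k$, and then $\kappa(w)=k+1$.

It follows that $Q_k$ is a union of $r$-walls and that $rQ_k\subset Q_{k+1}$. A step crosses one of these walls exactly when it raises $\kappa$ from $k$ to $k+1$. Thus $n_{Q_k}$ is the indicator of $\kappa>k$.

**Lemma 3.** *If the path uses at most $b$ distinct bonds, then for every integer $N\ge1$,*

$$\overline P_T(\kappa<N)\le2(d+3)\,N\,b^{1/2}\,T^{-1/4}.$$

*Proof.* Put $p_k=\overline P_T(Q_k)$ and fix an integer $N'\ge1$. Let $\theta_k$ rise linearly from $\theta_{-1}=0$ to $\theta_{N-1}=1$, fall linearly to $\theta_{N+N'-1}=0$, and vanish afterwards.

For each bond $r$, let $n_r$ be the number of indices $0\le k<N+N'$ with $r_{k+1}=r$. When $n_r\ge1$, apply Lemma 2 to the union of those $Q_k$, with weights $\theta_k$ and $n=n_r$. Summing over $r$ and using concavity gives

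$$\sum_k\theta_k(p_k-p_{k+1})\le(d+3)\,b^{2/3}\Big(\frac{N+N'}T\Big)^{1/3}.$$

The left side equals $\sum_k(\theta_k-\theta_{k-1})p_k$, which is at least $\overline P_T(\kappa<N)/N-1/N'$.

Set $\gamma=N^4b^2/T$. If $\gamma>1$, the lemma is trivial. Otherwise take $N'=\lceil N\gamma^{-1/4}\rceil$, so that $N+N'\le3N\gamma^{-1/4}$. Then

$$\overline P_T(\kappa<N)\le\big[1+3^{1/3}(d+3)\big]\gamma^{1/4}\le2(d+3)\gamma^{1/4}.\qquad∎$$

### C. Saturation

In a connected geometry, swaps within bonds generate all permutations of the sites. A single gate can also create a maximally entangled pair. Some circuit therefore prepares $\min(|A|,|B|)$ such pairs between $A$ and $B$. By facts 2 and 3, its word has the maximal cut.

Since the bonds form a connected graph, this word is a subsequence of the first $N$ bonds of some path. By fact 1, every $w$ with $\kappa(w)\ge N$ has the maximal cut. Lemma 3 then proves Theorem 2(a). ∎

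## V. Entanglement growth in the extended chain

### A. A bound uniform in the length

Let bond $j$ join sites $j$ and $j+1$, and cut the chain at bond $0$. By facts 1 and 4, only hops along bond $0$ change $m$, and they change it by at most two. Regarding $m$ as a multiplication operator, we get $\|[\Delta,m]\|\le2$, and so $\mathcal E(t)\le2t$.

For the lower bound, fix $2\le n\le L_0$ and use the path that repeats the sweep

$$0,\,1,\,\dots,\,n-1,\,n-2,\,\dots,\,-(n-1),\,-(n-2),\,\dots,\,-1 .$$

It has period $4(n-1)$ and uses $2n-1$ bonds. In the $j$-th period, suitable gates create a maximally entangled pair at bond $0$, swap one half to site $n+1-j$, and swap the other half to site $j-n$. All other gates are taken to be the identity. After $n$ periods there are $n$ pairs across the cut.

By facts 1 and 2, $\kappa\ge4n^2$ therefore implies $m\ge n$. Lemma 3 with $d=2$ gives

$$\overline P_T(m<n)\le10\cdot4n^2\,(2n)^{1/2}\,T^{-1/4}\le57\,n^{5/2}T^{-1/4}.\tag{10}$$

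This proves the first lower bound of Theorem 2(b). For the second, take $n=\min(L_0,\lfloor T^{1/10}/7\rfloor)$. If $n\ge2$, the right side of Eq. (10) is at most $1/2$. If $n<2$, the claimed bound is negative. ∎

### B. A chain between two reservoirs

At fixed $z$, the mean progress along a path is linear in time. We prove this in Appendix B.

**Lemma 4.** *In a connected geometry with $z\ge3$, every path satisfies $\liminf_{T\to\infty}\langle\kappa\rangle_T/T>0$.*

To deduce Theorem 3, note that $m(w)$ is nondecreasing in $a$. The cut bond has a single site on at least one side, so $\mathcal E(t)\le2t$ for every $a$, as before. The limit $\mathcal E_\infty$ exists by monotone convergence.

Take the path that starts at the left end and sweeps the chain back and forth, with period $2(z-1)$. Each period can leave a maximally entangled pair on two unused sites, one in each reservoir. Hence

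$$\lim_{a\to\infty}m(w)\ge\Big\lfloor\frac{\kappa(w)}{2(z-1)}\Big\rfloor .$$

Lemma 4 completes the proof for $z\ge3$. The case $z=2$ is Eq. (8), up to reflection. ∎

## VI. Conclusion and Outlook

The particle that counts reducible words in the HI model also carries the entanglement of the spins. At large $q$, its position selects a circuit, and the minimal cut of that circuit selects a scale $q^{-m}$ in the entanglement spectrum. This gives an exact entropy formula for a static local Hamiltonian. For the time-averaged limiting entropy, we derived saturation in every connected geometry, power-law growth uniformly in the length of a chain, and linear growth through a chain of fixed length between reservoirs.

We have not proved linear growth in the homogeneous infinite chain. The exponent $1/10$ is surely not optimal, and Lemma 4 gives no control of the velocity as $z$ grows. We expect a uniform velocity to require information about energy transport, since a long-lived cold region would offer the cut a cheap route. All our results take $q\to\infty$ first. How long Eq. (2) remains accurate at a given large $q$ is also open.

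## Appendix A: Balance across a wall

We prove Lemma 2 with a half-space Green's function, as in the cavity method [19]. Here that function is an operator along the wall. We may assume $n\le T$, since the left side of the lemma is at most one.

Write $C=C_r$, $\eta=1/(2T)$, $\zeta=E+i\eta$ and $G=(\zeta-\Delta)^{-1}|e\rangle$. Plancherel's theorem gives

$$\overline P_T(w)=\frac\eta\pi\int dE\,|G(w)|^2 .\tag{A1}$$

**The half-space.** Let $\Delta^-$ be the compression of $\Delta$ to $\ell^2(W^-)$, and let $\iota:\ell^2(C)\to\ell^2(W^-)$ be the inclusion. Define

$$\Gamma=\iota^\dagger(\zeta-\Delta^-)^{-1},\qquad g=\Gamma\iota,\qquad v=\frac{g^\dagger-g}{2i}=\eta\,\Gamma\Gamma^\dagger .$$

The operator $v$ is positive and invertible, so $1\pm g$ are invertible. Both $g$ and $v$ lie in the von Neumann algebra $\mathcal N$ of operators on $\ell^2(C)$ that commute with right translations. On $\mathcal N$, the functional $\operatorname{tr}_C(x)=\langle e|x|e\rangle$ is a trace.

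Choose one representative $u$ of each $r$-wall, and set $f_u(c)=G(cu)$ for $c\in C$. For $x\in W^-$, put $G^-(x)=G(xu)$ and $G^+(x)=G(xru)$. The equation $(\zeta-\Delta)G=|e\rangle$ becomes

$$(\zeta-\Delta^-)G^-=|u^{-1}\rangle+\iota\iota^\dagger G^+,\qquad(\zeta-\Delta^-)G^+=\iota f_u .$$

The same operator appears in both equations because the halves are mirror images. Solving them gives

$$G(rcu)=(gf_u)(c),\qquad \|v^{1/2}f_u\|^2=\eta\sum_{w\in W^+u}|G(w)|^2,\tag{A2}$$

and

$$(1-g^2)f_u=v^{1/2}\phi_u,\qquad \phi_u:=v^{-1/2}\Gamma|u^{-1}\rangle .\tag{A3}$$

For every $x\in\mathcal N$, the sum over all $r$-walls satisfies

$$\eta\sum_u\|x\phi_u\|^2=\operatorname{tr}_C(xx^\dagger).\tag{A4}$$

To see this, put $Y=xv^{-1/2}\Gamma$. This operator commutes with right translations by $C$, so $\langle c|Y|u^{-1}\rangle=\langle e|Y|u^{-1}c^{-1}\rangle$. The elements $u^{-1}c^{-1}$ run through $W^-$ exactly once. The left side of Eq. (A4) is therefore $\eta\langle e|YY^\dagger|e\rangle=\operatorname{tr}_C(xx^\dagger)$.

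**The imbalance.** We start from the algebraic identity

$$(1-g^\dagger g)(1-g^2)^{-1}=\tfrac12\sum_\pm(1\pm g^\dagger)(1\pm g)^{-1}.$$

Write $1\pm g=v^{1/2}(\beta_\pm\mp i)v^{1/2}$, with $\beta_\pm$ Hermitian. The right side becomes $v^{1/2}Vv^{-1/2}$, where

$$V=\tfrac12\sum_\pm(\beta_\pm\pm i)(\beta_\pm\mp i)^{-1}.$$

The two summands are unitary, so $\|V\|\le1$. They play the role of scattering matrices for waves that are even and odd under the reflection. By Eq. (A3),

$$\|f_u\|^2-\|gf_u\|^2=\langle v^{1/2}f_u,\,V\phi_u\rangle .\tag{A5}$$

**A local energy cutoff.** Integrating Eq. (A5) over the whole band would give a constant that grows with $z$. To avoid this, let $K$ be the part of $\Delta$ coming from the generators of $C$. It preserves each coset $Cu$, acts there as an element of $\mathcal N$, and satisfies $\|\Delta-K\|\le d+1$.

For $R\ge1$, let $\chi$ be the spectral projection onto $|E-K|>R$. Let $\Pi\in\mathcal N$ project onto the range of $v^{1/2}(1-\chi)$. Polar decomposition shows that $\operatorname{tr}_C\Pi=\operatorname{tr}_C(1-\chi)$, and so $\int dE\,\operatorname{tr}_C\Pi=2R$. Since $(1-\Pi)v^{1/2}=(1-\Pi)v^{1/2}\chi$, Eq. (A5) splits as

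$$\|f_u\|^2-\|gf_u\|^2=\langle v^{1/2}f_u,\Pi V\phi_u\rangle+\langle\chi f_u,\,v^{1/2}(1-\Pi)V\phi_u\rangle .\tag{A6}$$

For a family of vectors $y_u(E)$, define $[y]^2=\frac\eta\pi\int dE\sum_u\|y_u\|^2$, where the sum runs over the walls in $F$. Equations (A1) and (A2) give

$$[v^{1/2}f]^2=\eta\langle n_F\rangle_T\le\eta n .$$

Equation (A4) gives

$$[\Pi V\phi]^2\le\frac{2R}\pi,\qquad [v^{1/2}(1-\Pi)V\phi]^2\le\frac1\pi\int dE\,\operatorname{tr}_Cv=1 .$$

Finally, $\sum_u\|\chi f_u\|^2\le\|\chi G\|^2$ and $G=(\zeta-K)^{-1}\big[|e\rangle+(\Delta-K)G\big]$. Hence

$$[\chi f]\le\Big(\frac{2\eta}{\pi R}\Big)^{1/2}+\frac{d+1}R .$$

Multiply Eq. (A6) by $\theta(u)\eta/\pi$, sum over the walls in $F$, and integrate over $E$. By Eqs. (A1) and (A2), the left side becomes the sum in Lemma 2. The Cauchy–Schwarz inequality bounds its modulus by

$$\Big(\frac{Rn}{\pi T}\Big)^{1/2}+\Big(\frac1{\pi RT}\Big)^{1/2}+\frac{d+1}R .$$

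The choice $R=(T/n)^{1/3}$ makes this at most $(d+3)(n/T)^{1/3}$. ∎

## Appendix B: Linear progress

We prove Lemma 4 by contradiction. Suppose that $\langle\kappa\rangle_T/T\to0$ along a sequence $T\to\infty$. Call a union of walls $F$ *rare* if $\langle n_F\rangle_T/T\to0$ along this sequence. We will show that the particle is then confined to a rigid set of words, which cannot support its energy distribution.

**Rare walls have rare successors.** Let $F$ be a union of $r$-walls, and let $s\sim r$. Two non-commuting letters cannot both shorten a word from the left. Therefore $F'=C_s\,rF$ is a union of $s$-walls. We claim that $n_{F'}\le n_F$.

Suppose a step of a reduced word applies $s$ to $cru$, with $c\in C_s$ and $u\in F$. Since $c$ contains no $r$, the element $cru$ lies beyond $C_ru$. That wall was therefore crossed at an earlier step.

Let $\ell(w)$ count the letters $r$ and $s$ in a reduced word for $w$. It equals $\ell(u)$ on $C_ru$ and $\ell(u)+1$ on $C_sru$. So among the steps labeled $r$ or $s$, the crossing of $C_ru$ immediately precedes the given step. This maps crossings of $F'$ injectively to crossings of $F$, which proves the claim.

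**Confinement.** Define unions of walls by

$$F_s^0=\bigcup_{k:\ r_{k+1}=s}Q_k,\qquad F_s^{j+1}=F_s^j\cup\bigcup_{r\sim s}C_s\,rF_r^j .$$

The sets $F_s^0$ cover $W$, and $\sum_sn_{F_s^0}=\kappa$. By induction, every $F_s^j$ is rare.

Pass to a subsequence along which all the limits $x_s^j=\lim\overline P_T(F_s^j)$ exist. By Lemma 2, $\overline P_T(sF_s^j)$ has the same limit. For $r\sim s$, both $F_s^j$ and $rF_r^j$ are contained in $F_s^{j+1}$, so

$$x_s^{j+1}\ge\max(x_s^j,x_r^j).$$

By connectedness, all the $x_s^j$ increase to one common value as $j\to\infty$. The symmetric difference of $F_s^j$ and $rF_r^j$ has limiting probability at most $2x_s^{j+1}-x_s^j-x_r^j$, which tends to zero.

For large $j$, then, outside an event of arbitrarily small limiting probability,

$$w\in F_s^j\iff w\in rF_r^j\qquad\text{for all }r\sim s .\tag{B1}$$

Let $D(w)=\{s:|sw|<|w|\}$. If $w\in F_s^j$ then $s\notin D(w)$, and if $w\in sF_s^j$ then $s\in D(w)$. Every $w$ lies in some $F_s^j$, and Eq. (B1) propagates these two alternatives through the connected graph of bonds. We conclude that $\overline P_T(\mathcal L)\to1$, where

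$$\mathcal L=\{w:\ D(w)\text{ contains exactly one bond of each pair }r\sim s\}.$$

If the graph of bonds is not bipartite, $\mathcal L$ is empty and we have a contradiction. Otherwise, $D(w)$ is one of the two color classes for each $w\in\mathcal L$.

**The energy obstruction.** Suppose $w$ and $sw$ both lie in $\mathcal L$, with $|sw|>|w|$. Then $D(sw)$ is the class of $s$, and $D(w)$ is the other class. Since $D(sw)\subset\{s\}\cup D(w)$, the class of $s$ is just $\{s\}$. For $z\ge3$, at most one bond forms a class by itself. The edges inside $\mathcal L$ thus form a matching, and the projection $\Pi$ onto $\ell^2(\mathcal L)$ satisfies $\|\Pi\Delta\Pi\|\le1$.

Take $G$ as in Appendix A. Since $e\notin\mathcal L$, we have $\zeta\,\Pi G=\Pi\Delta G$, and therefore

$$(|E|-1)\,\|\Pi G\|\le z\,\|(1-\Pi)G\|.$$

By Eq. (A1),

$$\frac\eta\pi\int_{|E|>3/2}dE\,\|G\|^2\le(1+4z^2)\big[1-\overline P_T(\mathcal L)\big]\to0 .$$

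As $\eta\to0$, the measure $\frac\eta\pi\|G\|^2dE$ converges weakly to the spectral measure of $\Delta$ in the state $|e\rangle$. That measure must therefore be supported in $[-3/2,3/2]$. But its second moment is $\langle e|\Delta^2|e\rangle=z\ge3$, a contradiction. ∎
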